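# Rate-optimal identification of mean-shift outliers in high-dimensional normal data with unknown covariance

Claude

*Autonomous unpublished manuscript*

## Summary

Distance-based rules find high-dimensional outliers that point in many directions, whereas projection-based rules find outliers that share a few. We determine, up to constant factors, what is achievable at and between these extremes. The data are normal, the dimension exceeds the sample size, and the mean and positive-definite covariance matrix are unknown and unrestricted. A fraction of at most $\varepsilon<1/2$ of the observations are shifted, independently of the errors. We construct one rule which, for every configuration of shifts and with high probability, controls the false discovery proportion and bounds the joint size of the shifts it misses. For normal shifts it attains the minimax identification boundary, for every number of outliers and all prescribed lower bounds on the leading eigenvalues and trace of their covariance. These eigenvalues are taken in a regularized Mahalanobis metric, whose sample version can have a negative ridge. When the dimension exceeds three times the sample size, we also show that orthogonally invariant rules cannot dispense with the regularization. The rule uses an exhaustive search over subsets.

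*Some key words:* False discovery proportion; Mahalanobis distance; Masking; Minimax boundary; Negative ridge; Swamping.

## 1. Introduction

An outlier identification rule should retain the good observations and find the others. When there are more variables than observations, the sample covariance matrix is singular, and it is no longer clear how outlyingness should be measured or which outliers can be found at all.

We study these questions in the location-shift model
$$Y_i=\mu+\theta_i+Z_i\quad(i=1,\ldots,n),\tag{1}$$
where the $Z_i$ are independent $N_p(0,\Sigma)$ vectors, $\Sigma$ is positive definite and $p>n$. The shifts $\theta_i$ vanish outside an unknown set $O$ of size $m\leqslant\varepsilon n$, with $\varepsilon<1/2$. They are fixed, or random and independent of the errors. Only $\varepsilon$ is known.

Ro et al. (2015) replaced the Mahalanobis distance by
$$(Y_i-\mu)^{\rm T}D^{-1}(Y_i-\mu),\qquad D={\rm diag}(\Sigma),\tag{2}$$
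estimated its parameters by the minimum diagonal product, and obtained a normal cut-off under conditions on the correlation matrix $R$. Filzmoser et al. (2008) used principal components. Fritsch et al. (2011), Boudt et al. (2020) and Li et al. (2024) regularized the minimum covariance determinant with a positive ridge. In the simulations of Ro et al. (2015), the distance (2) did well when the shift directions varied, but lost to principal components when there was one direction. They suggested using projections if the data are known to have few mixture components. This leaves open how few is few, whether such knowledge is needed, and whether some third method could beat both.

Existing theory covers particular cases. Ndaoud (2022) found the exact recovery threshold for two spherical normal components, and Giraud & Verzelen (2019) bounded clustering errors in terms of the operator and Frobenius norms of the covariances. Choi & Marron (2019) described the limiting geometry of high-dimensional outliers. Closest in aim are the scores of Dong et al. (2019), which interpolate between Euclidean length and the leading principal component; their guarantees concern mean estimation under a known or bounded covariance. We know of no identification boundary for unrestricted unknown $\Sigma$ and a general spectrum of shifts.

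We give such a boundary, in (5) below. It is the sum of a distance term and a projection term. Theorem 1 and Corollary 1 show that one rule attains it without knowing $m$, $\Sigma$ or anything about the shifts. Theorem 2 shows that no rule does better in the minimax sense, and Theorem 3 shows that the regularization in the metric reflects a real loss of information. Under weak dependence, with $m$ proportional to $n$, projections improve the order of the boundary exactly when the shifts are spread over $o(n^{1/2})$ dimensions. Under strong dependence, the new rule can find outliers that are smaller by a power of $n$ than those visible to (2) or to any positive-ridge distance.

Several ingredients have earlier sources. Subtracting a noise floor from the Gram matrix is the idea behind the noise reduction of Yata & Aoshima (2012), and negative ridges arise in regression (Kobak et al., 2020; Tsigler & Bartlett, 2023). Scans over submatrices appear in Butucea & Ingster (2013) and Berthet & Rigollet (2013), and iterative spectral removal in Diakonikolas et al. (2019). The proof of Theorem 2 uses priors in the style of Ingster & Suslina (2003) and a conditioned second moment, as in Perry et al. (2018).

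## 2. Methods and properties

### 2·1. Regularized metric and group outlyingness

Throughout, $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change between occurrences, and $n$ exceeds such a constant. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. Proofs are in the Appendix.

Let $\lambda_1\geqslant\cdots\geqslant\lambda_p$ be the eigenvalues of $\Sigma$. For $0<x<p$, define $\kappa_x>0$ by
$$\sum_{j=1}^p\frac{\lambda_j^2}{(\lambda_j+\kappa_x)^2}=x.\tag{3}$$
Put
$$\beta=(1-2\varepsilon)/200,\qquad\kappa=\kappa_{\beta n/5},\qquad\tilde\theta_i=(\Sigma+\kappa I)^{-1/2}\theta_i.$$
Shifts are thus measured in the Mahalanobis metric along eigenvalues above $\kappa$, and in a Euclidean metric along the rest.

For $1\leqslant k\leqslant n$, let $\ell_k=2+\log(n/k)$ and $L_k=k\ell_k$. Then $\binom nk\leqslant e^{L_k}$, $\log n\leqslant L_k\leqslant2n$, and $L_k/k^{1/2}$ is increasing.

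**Definition 1.** *For a symmetric $k\times k$ matrix $G$ with eigenvalues $\lambda_1(G)\geqslant\cdots\geqslant\lambda_k(G)$, let*
$$T(G)=\max\Big[k^{-1/2}{\rm tr}(G),\ \Big\{\sum_{j\leqslant\min(k,\ell_k)}\lambda_j(G)_+^2\Big\}^{1/2}\Big].$$

Equivalently, $T(G)=\max_{P\in\mathcal P_k}{\rm tr}(PG)$, where $\mathcal P_k$ consists of $k^{-1/2}I$ and all positive-semidefinite $P$ with rank at most $\ell_k$ and $\|P\|_{\rm F}\leqslant1$. Hence $T$ is nonnegative, subadditive and monotone in the semidefinite order. For the Gram matrix of a group of vectors, the first term measures their lengths and the second their leading principal components.

### 2·2. Algorithm

Let $Y$ be the $n\times p$ data matrix. A contrast on a set $H$ is a vector $a\in\mathbb R^n$ supported on $H$ whose entries sum to zero. Put $q=\lfloor\beta n\rfloor$ and $\varepsilon'=(1+2\varepsilon)/4$, and let $A_1$ and $A_2$ be tuning constants. Ties are broken by a fixed ordering of the index sets.

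**Algorithm 1.** Reference fit on a fold $\mathcal I$, with $h=\lceil(1-\varepsilon')|\mathcal I|\rceil$.

*Step* 1. Let $t$ be the minimum of $\|Y^{\rm T}a\|^2$ over unit contrasts on $\mathcal I$. For $H\subset\mathcal I$, let $e(H)$ be the $q$th largest eigenvalue of the form $\|Y^{\rm T}a\|^2-t\|a\|^2$ on the contrasts on $H$. Set $\omega=A_1\min_{|H|=h}e(H)$.

*Step* 2. With $F(a)=\|Y^{\rm T}a\|^2+(\omega-t)\|a\|^2$, select the set $H\subset\mathcal I$ of size $h$ that minimizes
$$Q(H)=\max_{H'\subset H,\ |H'|=16q+1}\ \max_a\ \min_b\ F(a-b),$$
where $a$ ranges over unit contrasts on $H$ and $b$ over all contrasts on $H'$.

*Step* 3. Define the symmetric matrix $B$ by $y^{\rm T}By=\min_b\{\|y-Y^{\rm T}b\|^2+(\omega-t)\|b\|^2\}$, the minimum being over contrasts on $H$. With $\bar Y_H$ the mean over $H$, return $\omega$ and
$$K(y,y')=(y-\bar Y_H)^{\rm T}B(y'-\bar Y_H)+(\omega-t)/h.$$

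Step 2 seeks a subset whose variation is reproduced by each sizeable part of it. If $S_H$ is the matrix of centred sums of squares and products on $H$ and $\omega\ne t$, then $B=(\omega-t)\{S_H+(\omega-t)I\}^{-1}$. So $K(y,y)$ is a ridge distance, but the ridge $\omega-t$ may be negative.

**Algorithm 2.** Identification at level $\alpha$.

*Step* 1. Split the sample at random into two folds whose sizes differ by at most one. Carry out the remaining steps with each fold in turn as $\mathcal I$ and the other as $\mathcal I'$.

*Step* 2. Run Algorithm 1 on $\mathcal I$; if $\omega=0$, flag nothing in $\mathcal I'$. Let $\hat d$ be the median of $K(Y_i,Y_i)$ over $\mathcal I'$. For nonempty $J\subset\mathcal I'$, put $G_J=\{K(Y_i,Y_j)\}_{i,j\in J}-\hat dI$, and call $J$ discordant if
$$T(G_J)>A_2\alpha^{-2}\omega(L_{|J|}/n)^{1/2}.$$

*Step* 3. While the unflagged part of $\mathcal I'$ contains a discordant set, flag one of smallest size.

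Write $\hat O$ for the set of flagged observations. It is invariant under translations, orthogonal transformations and a common rescaling of the data.

### 2·3. Swamping and masking

**Theorem 1.** *There are $A_1$ and $A_2$, depending only on $\varepsilon$, with the following property. In model (1), let $p>n$, $m\leqslant\varepsilon n$ and $0<\alpha\leqslant1/2$. For all $\mu$, $\Sigma$ and shifts, with probability at least $1-Cn^{-2}$,*

(i) *$|\hat O\setminus O|\leqslant\alpha|\hat O|$; and*

(ii) *every nonempty $J\subset O\setminus\hat O$ satisfies*
$$T\{(\tilde\theta_i^{\rm T}\tilde\theta_j)_{i,j\in J}\}\leqslant C\alpha^{-2}(nL_{|J|})^{1/2}.\tag{4}$$

By (i), nothing is flagged in a clean sample. Taking $|J|=1$ in (ii) shows that every outlier with $\|\tilde\theta_i\|^2>C\alpha^{-2}(n\log n)^{1/2}$ is found, whatever the other shifts are. Larger sets $J$ show that much smaller outliers are found if they are numerous or aligned. There is no upper bound on $p$ and no condition on the spectrum of $\Sigma$.

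Now let the $\theta_i$ $(i\in O)$ be independent copies of a vector $\theta$ with $\Gamma=E(\theta\theta^{\rm T})$. Let $g(\Gamma)=(g_1,\ldots,g_p)$ list the eigenvalues of $(\Sigma+\kappa I)^{-1}\Gamma$ in decreasing order, and define
$$\rho(g)=(n\ell_m)^{-1/2}\Big\{\sum_jg_j+\Big(m\sum_{j\leqslant\ell_m}g_j^2\Big)^{1/2}\Big\}.\tag{5}$$
For $m\geqslant1$, the risk of a rule is $\mathcal R=E|\hat O\triangle O|/m$. Flagging nothing has risk one.

**Corollary 1.** *In the setting of Theorem 1, if $\theta$ has a possibly degenerate log-concave distribution, such as a normal distribution with any mean, then*
$$\mathcal R\leqslant2\alpha+C[\alpha^2\rho\{g(\Gamma)\}]^{-1/3}+C/n.$$

The invariance of (2) under rescaling of individual variables can be retained. Use three folds in rotation. On the first, estimate the scale of each variable by the length of the shortest interval containing more than half its values. Standardize the other two folds by these scales, and use them as $\mathcal I$ and $\mathcal I'$.

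**Corollary 2.** *For this rule, Theorem 1 holds with probability at least $1-Cn^{-2}-Cpe^{-cn}$, with $\tilde\theta_i^{\rm T}\tilde\theta_j$ replaced by $\theta_i^{\rm T}\{\Sigma+\kappa(R)D\}^{-1}\theta_j$. Here $\kappa(R)$ is the value of $\kappa$ for the correlation matrix.*

### 2·4. Optimality

For a decreasing nonnegative list $g$ and a constant $c_1>0$, let $\mathcal C(g)$ be the set of positive-semidefinite $\Gamma$ such that
$$g_j(\Gamma)\geqslant g_j/2\quad(j\leqslant c_1n),\qquad\sum_jg_j(\Gamma)\geqslant\sum_jg_j/2.$$
For large $n$ we have $\rho\{g(\Gamma)\}\geqslant\rho(g)/2$ on $\mathcal C(g)$. By Corollary 1, the risk is therefore uniformly small on this class when $\alpha$ is small and $\alpha^2\rho(g)$ is large. The converse holds for every $g$.

**Theorem 2.** *There is $c_1=c_1(\varepsilon)>0$ such that, for each $\eta\in(0,1)$, there are $\rho_0>0$ and $n_0$, depending only on $(\varepsilon,\eta)$, with the following property. Let $p>n\geqslant n_0$, $1\leqslant m\leqslant\varepsilon n$ and $0<\rho(g)\leqslant\rho_0$, and let $\Sigma$ be arbitrary. For any rule, even one that uses $\mu$, $\Sigma$, $m$ and $g$, there exist $O$ of size $m$ and $\Gamma\in\mathcal C(g)$ such that $\mathcal R\geqslant1-\eta$ under $N_p(0,\Gamma)$ shifts. If $g$ has at most $c_1n$ nonzero terms, one can also require $g_j/2\leqslant g_j(\Gamma)\leqslant2g_j$ for all $j$.*

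Theorem 2 lets the orientation of $\Gamma$ relative to $\Sigma$ be unfavourable. One might still hope to find very small shifts lying where $\Sigma$ is nearly singular, as the Mahalanobis distance would. The next result fixes the pair $(\Sigma,\Gamma)$ and excludes this.

**Theorem 3.** *Let $p>3n$, $\mu=0$ and $1\leqslant m\leqslant n/2$. Let $\theta$ be normal, with any mean and with $E(\theta\theta^{\rm T})=\Gamma$. Write $g'_j$ for the eigenvalues of $(\Sigma+\kappa_{3n}I)^{-1}\Gamma$, and put*
$$\rho'=n^{-1/2}\sum_jg'_j+\Big(\sum_jg_j'^2\Big)^{1/2}.$$
*Consider any orthogonally invariant rule, even one designed for this $\Sigma$ and this law of $\theta$. Its risk, averaged over the sets $O$ of size $m$, is at least $1-C\rho'^{1/4}-Ce^{-n}$, where $C$ is an absolute constant.*

By averaging over rotations, the same bound holds for an arbitrary rule at some joint rotation of $\Sigma$ and the law of $\theta$.

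Suppose that, for a constant $b$,
$$m\geqslant n/b,\qquad\kappa\leqslant b\kappa_{3n},\qquad\Big(\sum_jg_j^2\Big)^{1/2}\leqslant b\Big(g_1+n^{-1/2}\sum_jg_j\Big).\tag{6}$$
Then $\rho'$ is at most a constant multiple of $\rho$, so (5) is the boundary for invariant rules at the individual pair $(\Sigma,\Gamma)$. The last condition in (6) holds if $\Gamma$ has bounded rank. It also holds if $\Gamma$ is proportional to $\Sigma$ or to $I$, since the $g_j$ are then proportional to numbers in $[0,1]$ whose sum is at least $\beta n/5$. It therefore holds for a sum of matrices of these three types, which covers common, radial and isotropic shifts. Outside (6), we claim minimax optimality only.

## 3. Comparisons

First consider weak dependence. Let $\Sigma=R$, $p/n\to\infty$, ${\rm tr}(R^2)=O(p)$ and $\|R\|=O\{(p/n)^{1/2}\}$. By (3) and the Cauchy–Schwarz inequality,
$$p/(2x)-{\rm tr}(R^2)/p\leqslant\kappa_x^2\leqslant{\rm tr}(R^2)/x,$$
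so all eigenvalues of $\Sigma+\kappa I$ have order $(p/n)^{1/2}$. Suppose that $\Gamma$ has $r$ equal nonzero eigenvalues, and let $s=E\|\theta\|^2$. Table 1 evaluates (5).

Table 1. *Order of the critical squared shift length when $m\geqslant\ell_m$*

| Number of directions | Critical $s$ | Dominant term |
|---|---|---|
| $r\leqslant\ell_m$ | $(pr\ell_m/m)^{1/2}$ | projection |
| $\ell_m\leqslant r\leqslant(m\ell_m)^{1/2}$ | $r(p/m)^{1/2}$ | projection |
| $r\geqslant(m\ell_m)^{1/2}$ | $(p\ell_m)^{1/2}$ | distance |

Even with known parameters, thresholding (2) has no asymptotic power beyond its size when $s=o(p^{1/2})$. With $m$ proportional to $n$, the scale $p^{1/2}$ is thus the best possible if $r$ has order at least $n^{1/2}$, but is too large by a factor $n^{1/2}$ for a common shift. This quantifies the reversal between Tables 2 and 4 of Ro et al. (2015).

Next consider strong dependence, outside the conditions of that paper. Let $\lambda_j=j^{-a}$ with $1/2<a<1$, and let $p^{1-a}/n\to\infty$. Rotate $\Sigma$ to have a constant diagonal, so that (2) is proportional to the squared Euclidean distance. Take normal shifts with $\Gamma=sI/p$, and let $m$ be proportional to $n$. Both $\kappa$ and $\kappa_{3n}$ have order $n^{-a}$, so (6) holds and the critical $s$ has order $n^{1/2-a}$, which tends to zero. In contrast, $\|Z_i\|^2-{\rm tr}(\Sigma)$ has a continuous limit law, so thresholding (2) has no power beyond its size when $s\to0$.

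A positive ridge $\xi$ does not help, even with $\mu=0$ known and a clean independent reference sample $Z$. For a new observation $y$, good or outlying,
$$0\leqslant\|y\|^2-\xi y^{\rm T}(Z^{\rm T}Z+\xi I)^{-1}y\leqslant\|Zy\|^2/\lambda_{\min}(ZZ^{\rm T})=O_{\rm p}(n/p^{1-a})$$
uniformly in $\xi>0$, by (A2) below. All such distances are therefore asymptotically equivalent to the Euclidean one.

These results concern statistical limits. The constants have not been optimized, and both algorithms search over exponentially many subsets. We do not establish a polynomial-time version, or treat nonnormal errors or shifts chosen after the errors are seen.

## Appendix

### A·1. Preliminaries

For a standard normal vector $w$ and a square matrix $M$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$|w^{\rm T}Mw-{\rm tr}(M)|\leqslant C(\|M\|_{\rm F}u^{1/2}+\|M\|u)\tag{A1}$$
with probability at least $1-2e^{-u}$. If $X$ has $k\leqslant u$ independent $N(0,\Xi)$ rows, applying (A1) on a $1/4$-net of the unit sphere gives, with the same probability,
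$$\|XX^{\rm T}-{\rm tr}(\Xi)I\|\leqslant C(\|\Xi\|_{\rm F}u^{1/2}+\|\Xi\|u).\tag{A2}$$

Let $f$ be a polynomial of degree at most two in a log-concave random vector. Carbery & Wright (2001) and Kosov (2018), respectively, proved that
$${\rm pr}(|f|\leqslant uE|f|)\leqslant Cu^{1/2},\qquad{\rm TV}(f,f+\Delta)\leqslant C|\Delta|^{1/2}{\rm var}(f)^{-1/4}.\tag{A3}$$
The first bound requires $E|f|>0$ and the second ${\rm var}(f)>0$. Here $\Delta$ is a constant and TV is the total variation distance between laws. The constants in (A1)–(A3) are absolute.

**Lemma A1.** *Let $X$ be a standard normal matrix with $r$ rows. Let $0\leqslant w_j\leqslant1$ and $\nu=\sum_jw_j\geqslant\max(2r,bn)$, where $b>0$. With probability at least $1-3e^{-2n}$, $\lambda_{\min}\{X{\rm diag}(w)X^{\rm T}\}\geqslant c_b\nu$, where $c_b>0$ depends only on $b$.*

*Proof.* Put $X_w=X{\rm diag}(w)^{1/2}$, and let $0<u<1$. Since $1+w_j/u\geqslant(1+1/u)^{w_j}$, Markov's inequality gives, for a unit vector $a$,
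$${\rm pr}(\|X_w^{\rm T}a\|^2\leqslant u\nu)\leqslant e^{\nu/2}\prod_j(1+w_j/u)^{-1/2}\leqslant(eu)^{\nu/2}.$$
By (A2), $\|X_w\|\leqslant M\nu^{1/2}$ for some $M=M(b)\geqslant1$, except with probability $2e^{-2n}$. The sphere has a net of radius $u^{1/2}/(2M)$ and size at most $(6Mu^{-1/2})^{\nu/2}$. The union bound over this net is $(6eMu^{1/2})^{\nu/2}$, which is at most $e^{-2n}$ for small $u=u(b)$. Outside these events, $\|X_w^{\rm T}a\|\geqslant(u\nu)^{1/2}/2$ for all unit $a$. □

### A·2. The reference fit

By invariance take $\mu=0$, and condition on the shifts and the split. By Hoeffding (1963), except with probability $Ce^{-cn}$ every fold has an outlier fraction of at most $\varepsilon'$. We use only this fact and that every fold has size at least $n/4$.

Call a set clean if it is disjoint from $O$. The fold $\mathcal I$ has a clean subset of size $h$. Every subset of size $h$ has at least $(1-2\varepsilon')n/4=25\beta n\geqslant16q+1$ clean members. Put $\hat\kappa=\omega/n$.

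**Lemma A2.** *For a suitable $A_1$, the following holds with probability at least $1-Ce^{-cn}$. We have $\hat\kappa>0$, and there are a linear map $\Phi$ and a vector $e_0$, not depending on the errors outside $\mathcal I$, such that*
$$\|\Sigma^{1/2}B\Sigma^{1/2}\|+n^{-1/2}\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm F}+\|\Phi\Sigma^{1/2}\|^2+\|e_0\|^2\leqslant C\hat\kappa.\tag{A4}$$
*For every $\theta$ in the span of all the shifts,*
$$\|\Phi\theta\|^2\geqslant c\hat\kappa\,\theta^{\rm T}(\Sigma+\kappa I)^{-1}\theta.\tag{A5}$$
*With $\psi_i=\Phi\theta_i-e_0$,*
$$K(Y_i,Y_j)=\psi_i^{\rm T}\psi_j+\psi_i^{\rm T}\Phi Z_j+\psi_j^{\rm T}\Phi Z_i+Z_i^{\rm T}BZ_j.\tag{A6}$$

*Proof.* In this proof, data matrices have rows indexed by $\mathcal I$, and all exceptional events have probability at most $Ce^{-cn}$.

*Step* 1: *the noise floor.* Take $x\in\{\beta n/5,2q\}$. Let $P_+$ project onto the eigenvectors with $\lambda_j>\kappa_x$, and let $P_-=I-P_+$. By (3),
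$${\rm rank}(P_+)<4x,\qquad\|P_-\Sigma\|\leqslant\kappa_x,\qquad\|P_-\Sigma\|_{\rm F}^2\leqslant4x\kappa_x^2.$$
Let $V$ be the span of the range of $P_+$ and all the shifts, so that $\dim V\leqslant n$, and let $P_V$ project onto $V$. Write $Y=U+W$, where $U=YP_V$ and $W=Z(I-P_V)$. The clean rows of $U$ are those of $ZP_++ZP_-P_V$. The rows of $W$ have covariance $\Sigma_W=(I-P_V)P_-\Sigma(I-P_V)$, and $W\Sigma W^{\rm T}=W\Sigma_WW^{\rm T}$. By (A2) with $u=n$,
$$\begin{aligned}\|WW^{\rm T}-{\rm tr}(\Sigma_W)I\|&\leqslant Cn\kappa_x,&\|ZP_-P_V\|^2&\leqslant Cn\kappa_x,\\ \|ZP_+\Sigma^{-1/2}\|^2&\leqslant Cn,&\|W\Sigma^{1/2}\|^2&\leqslant Cn\kappa_x^2.\end{aligned}\tag{A7}$$

Every unit contrast has $\|Y^{\rm T}a\|^2\geqslant\|W^{\rm T}a\|^2\geqslant{\rm tr}(\Sigma_W)-Cn\kappa_x$. A unit contrast on a clean set with $P_+Z^{\rm T}a=0$ has $\|Y^{\rm T}a\|^2\leqslant{\rm tr}(\Sigma_W)+Cn\kappa_x$. Such contrasts exist because $h-1>8q$. Therefore
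$$\|WW^{\rm T}-tI\|\leqslant Cn\kappa_x,\tag{A8}$$
and these clean contrasts satisfy $\|Y^{\rm T}a\|^2-t\leqslant Cn\kappa_x$. For $x=\beta n/5$, the constraint $P_+Z^{\rm T}a=0$ has codimension less than $q$. Hence $e(H)\leqslant Cn\kappa$ for clean $H$ of size $h$.

*Step* 2: *the ridge.* From now on take $x=2q$. Any $H$ of size $h$ contains disjoint clean sets $H_1$ and $H_2$ of sizes $q+1$ and $2q+1$. The form defining $e(H)$ is positive semidefinite. Thus $e(H)$ is at least the $q$th singular value of its block between the contrasts on $H_1$ and those on $H_2$.

For fixed $H_1$ and $H_2$, in orthonormal bases, this block is $X_1\Sigma X_2^{\rm T}$, with independent standard normal matrices of sizes $q\times p$ and $2q\times p$. It equals $(X_1\Sigma^2X_1^{\rm T})^{1/2}X_3$, where $X_3$ is a standard normal $q\times2q$ matrix. Moreover, $\lambda_j^2\geqslant\kappa_x^2w_j$, where the weights $w_j=\lambda_j^2/(\lambda_j+\kappa_x)^2$ sum to $2q$.

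Apply Lemma A1 to both factors and take a union bound over at most $3^n$ pairs $(H_1,H_2)$. This gives $e(H)\geqslant cn\kappa_x$ for all $H$. By Step 1, a sufficiently large $A_1$ now ensures that
$$\kappa_x\leqslant\hat\kappa\leqslant C\kappa,\qquad\|WW^{\rm T}-tI\|\leqslant\omega/2.\tag{A9}$$
In particular, $F(a)$ lies between $1/2$ and $3/2$ times $\|U^{\rm T}a\|^2+\omega\|a\|^2$.

*Step* 3: *the selected subset.* Write $\|u\|_*^2=u^{\rm T}(\Sigma+\hat\kappa I)^{-1}u$. By (A7), every vector $b$ supported on a clean set satisfies
$$\|U^{\rm T}b\|_*\leqslant Cn^{1/2}\|b\|.\tag{A10}$$
Apply Lemma A1 with $16q$ unit weights and ${\rm rank}(P_+)\leqslant8q$ rows, and take a union bound over clean sets $H'$ of size $16q+1$. For every such $H'$ and every $u$ in the range of $P_+$, there is then a contrast $b$ on $H'$ with
$$P_+Z^{\rm T}b=u,\qquad\|b\|^2\leqslant Cu^{\rm T}\Sigma^{-1}u/n.\tag{A11}$$

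If $H$ is clean and $a$ is a unit contrast on it, use (A11) with $u=P_+Z^{\rm T}a$. By (A7), $\|b\|\leqslant C$ and $F(a-b)\leqslant C\omega$. Thus $Q(H)\leqslant C\omega$ for clean $H$, and hence also for the selected set, which we now denote by $H$.

Fix a clean $H'\subset H$ of size $16q+1$. For each unit contrast $a$ on $H$, there is a contrast $b$ on $H'$ with $\|U^{\rm T}(a-b)\|^2+\omega\|a-b\|^2\leqslant C\omega$. So $\|b\|\leqslant C$, and by (A10),
$$\|U^{\rm T}a\|_*\leqslant\hat\kappa^{-1/2}\|U^{\rm T}(a-b)\|+\|U^{\rm T}b\|_*\leqslant Cn^{1/2}.\tag{A12}$$
The averaging vectors of $H$ and $H'$ have norms at most $Cn^{-1/2}$ and differ by a contrast on $H$. Hence (A10) and (A12) give $\|\bar U_H\|_*\leqslant C$.

*Step* 4: *the kernel.* Restrict $Y$, $U$ and $W$ to the rows in $H$. Put $\Omega=WW^{\rm T}+(\omega-t)I$, whose eigenvalues lie in $[\omega/2,3\omega/2]$ by (A9). Let $\Pi$ project $V\times\mathbb R^h$ onto the orthogonal complement of $\{(U^{\rm T}b,\Omega^{1/2}b):1^{\rm T}b=0\}$, and define
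$$\Phi y=\Pi(P_Vy,\Omega^{-1/2}Wy),\qquad e_0=\Pi(\bar U_H,\Omega^{1/2}1/h),\qquad B_0=I-P_V-W^{\rm T}\Omega^{-1}W.$$
Completing the square gives
$$K(y,y)=\min_{1^{\rm T}b=1}\{\|y-Y^{\rm T}b\|^2+(\omega-t)\|b\|^2\}=y^{\rm T}B_0y+\|\Phi y-e_0\|^2.$$
A symmetric function that is affine in each argument is determined by its diagonal. Therefore $B=B_0+\Phi^{\rm T}\Phi$ and $K(y,y')=y^{\rm T}B_0y'+(\Phi y-e_0)^{\rm T}(\Phi y'-e_0)$. Since $B_0$ vanishes on $V$, (A6) follows.

For $u\in V$ we have $\|\Phi u\|^2=\min_{1^{\rm T}b=0}(\|u-U^{\rm T}b\|^2+b^{\rm T}\Omega b)$. We claim that
$$c\hat\kappa\|u\|_*^2\leqslant\|\Phi u\|^2\leqslant C\hat\kappa\|u\|_*^2\quad(u\in V).\tag{A13}$$
The lower bound holds because (A12) gives $\|u\|_*\leqslant\hat\kappa^{-1/2}\|u-U^{\rm T}b\|+Cn^{1/2}\|b\|$ for every contrast $b$. For the upper bound, let $u_1$ be the component of $u$ along eigenvalues above $\hat\kappa$. It lies in the range of $P_+$, so we can choose $b$ for $u_1$ by (A11). By (A7), the minimand is then at most $2\|u-u_1\|^2+C\hat\kappa u_1^{\rm T}\Sigma^{-1}u_1\leqslant C\hat\kappa\|u\|_*^2$.

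Now (A5) follows from (A13) and $\hat\kappa\leqslant C\kappa$. Also, $\|e_0\|\leqslant\|\Phi\bar U_H\|+C(\omega/h)^{1/2}\leqslant C\hat\kappa^{1/2}$.

For a unit vector $w$, splitting by $P_+$ and $P_-$ gives $\|P_V\Sigma^{1/2}w\|_*\leqslant2$. By (A7), $\|\Omega^{-1/2}W\Sigma^{1/2}\|^2\leqslant C\hat\kappa$. With (A13), these bounds give $\|\Phi\Sigma^{1/2}\|^2\leqslant C\hat\kappa$. Finally, $\Sigma^{1/2}B\Sigma^{1/2}$ is the sum of $\Sigma^{1/2}(I-P_V)\Sigma^{1/2}$, which has the eigenvalues of $\Sigma_W$, and two matrices of rank at most $2n$ and norm at most $C\hat\kappa$. This proves (A4). □

### A·3. Proof of Theorem 1

Condition on the fold $\mathcal I$ and on the event in Lemma A2. Put $d={\rm tr}(B\Sigma)$ and $\tau_k=\hat\kappa(nL_k)^{1/2}$.

For clean $i\in\mathcal I'$, (A4) and (A6) give $E\{K(Y_i,Y_i)-d\}^2\leqslant Cn\hat\kappa^2$. These variables are independent and make up a fraction of at least $1-\varepsilon'>1/2$ of the fold. By the Chebyshev and Hoeffding inequalities, $|\hat d-d|\leqslant C\hat\kappa n^{1/2}$ except with probability $e^{-cn}$.

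Fix $J\subset\mathcal I'$ of size $k$, and let $\Psi$ have rows $\psi_i^{\rm T}$ $(i\in J)$. For a fixed $k\times k$ matrix $P$ with $\|P\|_{\rm F}\leqslant1$, use (A4), apply (A1) to $P\otimes\Sigma^{1/2}B\Sigma^{1/2}$, and apply the normal tail bound. With probability at least $1-4e^{-u}$,
$$|{\rm tr}\{P(Z_JBZ_J^{\rm T}-dI)\}|\leqslant C\hat\kappa\{(nu)^{1/2}+u\},\qquad|{\rm tr}(P\Psi\Phi Z_J^{\rm T})|\leqslant C\|\Psi\|(\hat\kappa u)^{1/2}.$$

The $k\times k$ matrices of rank at most $r$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(2k+1)r}$ (Candès & Plan, 2011, Lemma 3.1). A difference of two such matrices splits into two orthogonal matrices of rank at most $r$. Hence the supremum of the absolute value of a linear functional is at most twice its maximum on the net.

Take $r=\min(k,\lfloor\ell_k\rfloor)$, add $k^{-1/2}I$ to the net, and take $u=CL_k$. The displayed bounds then hold for all $P\in\mathcal P_k$, all $J$ and all $k$, except with probability $C\sum_ke^{-3L_k}\leqslant Cn^{-2}$. We have ${\rm tr}(P)\leqslant k^{1/2}$, $k\leqslant L_k\leqslant2n$ and $\|\Psi\|^2\leqslant T(\Psi\Psi^{\rm T})$. Thus (A6) yields
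$$|T(G_J)-T(\Psi\Psi^{\rm T})|\leqslant C\{\tau_kT(\Psi\Psi^{\rm T})\}^{1/2}+C\tau_k,$$
and so $|T(G_J)^{1/2}-T(\Psi\Psi^{\rm T})^{1/2}|\leqslant C\tau_k^{1/2}$.

The map $\Psi\mapsto T(\Psi\Psi^{\rm T})^{1/2}=\max_P\|P^{1/2}\Psi\|_{\rm F}$ is a seminorm. Adding $e_0$ to every row changes it by at most $k^{1/2}\|e_0\|\leqslant C\tau_k^{1/2}$. Let $\sigma(J)$ be the value of $T$ at the Gram matrix of the $\Phi\theta_i$ $(i\in J)$. We have shown that, for some $C_1=C_1(\varepsilon)$,
$$|T(G_J)^{1/2}-\sigma(J)^{1/2}|\leqslant C_1\tau_{|J|}^{1/2}\quad(\emptyset\ne J\subset\mathcal I').\tag{A14}$$
Choose $A_2=(16C_1)^2$ and put $A=16C_1/\alpha$. Discordance then means that $T(G_J)>A^2\tau_{|J|}$.

Let $J$ be a set flagged in Step 3, with size $k$, and let $J'=J\cap O$ have size $k'$. By (A14), $\sigma(J)>0$, so $k'\geqslant1$. Deleting zero vectors cannot decrease either term in Definition 1, so $\sigma(J)\leqslant\sigma(J')$. If $k'<k$, then $J'$ is not discordant, and
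$$(A-C_1)\tau_k^{1/2}\leqslant\sigma(J')^{1/2}\leqslant(A+C_1)\tau_{k'}^{1/2}\leqslant(A+C_1)(k'/k)^{1/8}\tau_k^{1/2}.$$
Hence $k'/k\geqslant(1-2C_1/A)^8\geqslant1-\alpha$. The flagged sets are disjoint, so summing over them proves (i).

At termination, no unflagged $J\subset\mathcal I'$ is discordant, so $\sigma(J)\leqslant(A+C_1)^2\tau_{|J|}$. By (A5) and monotonicity of $T$, (4) holds within each fold. If $J$ meets both folds, its Gram matrix is at most twice its block-diagonal part. The value of $T$ at a positive-semidefinite block-diagonal matrix is at most the sum of its values at the blocks. Since $L_k$ is increasing, (ii) follows. □

### A·4. Proofs of the corollaries

*Proof of Corollary* 1. Write $\rho=\rho\{g(\Gamma)\}$. Truncate $E(\tilde\theta\tilde\theta^{\rm T})$ to its $\lfloor\ell_m\rfloor$ leading eigenvalues and normalize it to unit Frobenius norm, obtaining $P_0$. The nonnegative quadratic forms
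$$\xi_i=(n\ell_m)^{-1/2}(\|\tilde\theta_i\|^2+m^{1/2}\tilde\theta_i^{\rm T}P_0\tilde\theta_i)\quad(i\in O)$$
have mean $\rho$. On the event in Theorem 1, apply (4) to $J=O\setminus\hat O$. Since $|J|\leqslant m$ and $\ell_{|J|}\geqslant\ell_m$, we obtain $\sum_{i\in J}\xi_i\leqslant C\alpha^{-2}m$. Therefore
$$|J|\leqslant|\{i\in O:\xi_i\leqslant u\rho\}|+Cm/(\alpha^2u\rho).$$
By (A3), the first term has mean at most $Cmu^{1/2}$. Take $u=(\alpha^2\rho)^{-2/3}$. On the same event, $|\hat O\setminus O|\leqslant2\alpha m$. The exceptional event contributes at most $C/n$ to the risk. □

*Proof of Corollary* 2. Consider variable $j$ in the first fold, with variance $\sigma_{jj}$. Except with probability $Ce^{-cn}$, the empirical distribution function of its clean values is uniformly within a small constant of the true one. An interval of length $C\sigma_{jj}^{1/2}$ then contains more than half the fold. Conversely, any interval containing more than half the fold contains at least $(1/2-\varepsilon')n/4$ clean values, and so has length at least $c\sigma_{jj}^{1/2}$.

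The diagonal matrix $\hat D$ of squared scales thus satisfies $cD\leqslant\hat D\leqslant CD$, except with probability $Cpe^{-cn}$. Given $\hat D$, the other folds follow (1) with covariance $\hat D^{-1/2}\Sigma\hat D^{-1/2}$, whose eigenvalues are at most $C$ times those of $R$. Its value of $\kappa$ is therefore at most $C\kappa(R)$. Apply §§A·2–A·3 to each rotation of the folds, and combine the three folds as before. □

### A·5. Proof of Theorem 2

*The prior.* Put $x=\beta n/5$, $\ell=\ell_m$, $\rho=\rho(g)$ and $S=\sum_jg_j$. Subtract $\mu$, multiply by $(\Sigma+\kappa I)^{-1/2}$ and rotate. The errors then have independent coordinates with variances $s_j=\lambda_j/(\lambda_j+\kappa)<1$, where $\sum_js_j^2=x$. Divide the coordinates into sets $\mathcal T_1$ and $\mathcal T_2$ with $x_a=\sum_{j\in\mathcal T_a}s_j^2\geqslant x/3$ $(a=1,2)$.

Assign the indices $l\leqslant\ell$ to group 1 and the others to group 2. For $l$ in group $a$, let $v_l$ have independent $N(0,s_j^2/x_a)$ coordinates on $\mathcal T_a$ and zeros elsewhere, independently over $l$. Take the transformed shift covariance to be $\sum_lg_lv_lv_l^{\rm T}$, and take $O$ uniform among sets of size $m$.

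Each $v_l$ has a covariance with trace one and norm at most $3/x$. For small $c_1$, (A2) shows that the Gram matrix of the first $\lfloor c_1n\rfloor$ vectors is within $1/2$ of the identity, and (A1) shows that $\sum_lg_l\|v_l\|^2\geqslant S/2$. So, except with probability $Ce^{-cn}$, $\Gamma$ has all the properties required in the theorem.

Generate the shifts as $\sum_la_{il}v_l$, with independent $a_{il}\sim N(0,g_l)$. Let $X_a$ be the matrix of amplitudes $a_{il}$ for $i\in O$ and $l$ in group $a$. Given $O$ and the amplitudes, the columns of the data on $O$ are independent. Column $j\in\mathcal T_a$ has law
$$N_m\{0,s_j(I+E_j)\},\qquad E_j=s_jX_aX_a^{\rm T}/x_a.$$
For fixed $O$, we bound the Kullback–Leibler divergence of the data from the law without shifts. The two sets of coordinates are independent, so their contributions add.

*Group* 1. Given $X_1$, the divergence is at most $\sum_j\|E_j\|_{\rm F}^2/4=\|X_1X_1^{\rm T}\|_{\rm F}^2/(4x_1)$. By convexity, the contribution is at most
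$$\frac1{4x_1}\Big\{mS^2+m(m+1)\sum_{l\leqslant\ell}g_l^2\Big\}\leqslant C\rho^2L_m.$$

*Group* 2. Let $\gamma$ be its largest $g_l$. By (5) and $\lfloor\ell\rfloor\geqslant\ell/2$,
$$S^2\leqslant\rho^2n\ell,\qquad m\gamma^2\leqslant2\rho^2n,\qquad S\gamma\leqslant2S^2/\ell\leqslant2\rho^2n.$$
By (A2) and Markov's inequality, there is $b=b(\eta)\geqslant1$ for which the event
$$\mathcal E=\{\|X_2\|^2\leqslant b(S+m\gamma),\ \|X_2\|_{\rm F}^2\leqslant bmS\}$$
has probability at least $1-\eta/2$. Condition the prior on $\mathcal E$. For small $\rho_0$ we then have $\|E_j\|\leqslant1/2$ and $2\gamma\|X_2\|^2/x_2\leqslant1/2$.

Let $X_2'$ be an independent copy of $X_2$. Since $(1-y)^{-1/2}\leqslant e^y$ on $[0,1/2]$, the second moment of the likelihood ratio is
$$E\prod_{j\in\mathcal T_2}\det(I-E_jE_j')^{-1/2}\leqslant E\exp(\|X_2^{\rm T}X_2'\|_{\rm F}^2/x_2).$$
Remove the conditioning on $X_2'$, at the cost of a factor two, and integrate it out. The result is at most
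$$2E\prod_{l>\ell}\det(I-2g_lX_2X_2^{\rm T}/x_2)^{-1/2}\leqslant2E\exp(2S\|X_2\|_{\rm F}^2/x_2)\leqslant2\exp(Cb\rho^2L_m).$$
The divergence is at most the logarithm of this quantity. The total for the two groups is therefore ${\rm KL}\leqslant Cb\rho^2L_m+\log2$.

*The risk.* Put $\pi=m/n$ and $u=\log\{(1-\pi)/\pi\}\geqslant c\ell$. Let $f=m-|\hat O\triangle O|=2|\hat O\cap O|-|\hat O|$. Without shifts, $\hat O$ is independent of $O$. The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963), so in that case
$$E(e^{uf}\mid\hat O)\leqslant\{(1-\pi)e^{-u}+\pi e^u\}^{|\hat O|}=1.$$
The variational formula for the divergence gives $E(f)\leqslant{\rm KL}/u$ under the conditioned prior. The risk under that prior is thus at least $1-Cb\rho^2-C/\log n$.

Remove the conditioning on $\mathcal E$, and discard the $\Gamma$ that lack the required properties. Some remaining pair $(O,\Gamma)$ has risk at least
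$$(1-\eta/2)(1-Cb\rho^2-C/\log n)-Cne^{-cn}.$$
This exceeds $1-\eta$ for suitable $\rho_0$ and $n_0$. □

### A·6. Proof of Theorem 3

In this proof, constants are absolute, $\kappa$ stands for $\kappa_{3n}$ and $g$ for $g'$. We may assume that $\rho'\leqslant1$. Put $S=\sum_jg_j$ and $S_2=(\sum_jg_j^2)^{1/2}$.

An orthogonally invariant rule depends on the data only through the Gram matrix. Fix the status of all observations but one. Let $y$ be that observation, and let $X$ have the other $n-1$ as rows. We bound the total variation distance between the laws of $(X,Xy,\|y\|^2)$ under $y=z$ and under $y=z+\theta$, where $z=\Sigma^{1/2}w$ and $w$ is standard normal.

*Absorbing the shift.* Let $N$ have the eigenvectors of $\Sigma$ and eigenvalues $\min(\lambda_j,\kappa)$, and let $M=N^2\Sigma^{-1}$. Then
$$M\leqslant\Sigma,\qquad M\leqslant\kappa I,\qquad\Sigma M\leqslant\kappa^2I,\qquad{\rm tr}(N^2)\geqslant3n\kappa^2.$$
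Given the shifts in $X$, let $P$ project onto the orthogonal complement of their images under $M^{1/2}$. Then $XMX^{\rm T}\geqslant X_0NPNX_0^{\rm T}$, where $X_0$ is the standard normal matrix of whitened errors. Also $\|NPN\|\leqslant\kappa^2$ and ${\rm tr}(NPN)\geqslant2n\kappa^2$. By Lemma A1, $XMX^{\rm T}\geqslant cn\kappa^2I$ except with probability $3e^{-2n}$. Expectations over $X$ below are restricted to this event.

Write $\theta=\theta_++\theta_-$, splitting along the eigenvalues above $\kappa$ and the rest. Define
$$\zeta=M^{1/2}X^{\rm T}(XMX^{\rm T})^{-1}X\theta_-,\qquad u=M^{1/2}\zeta,\qquad\xi=\Sigma^{-1/2}(\theta_++u),\qquad v=\theta_--u.$$
Given $X$, these are linear in $\theta$. We have $Xv=0$ and $z+\theta=\hat z+v$, where $\hat z=\Sigma^{1/2}(w+\xi)$.

Let $\Gamma_-=E(\theta_-\theta_-^{\rm T})$, so that ${\rm tr}(\Gamma_-)\leqslant2\kappa S$ and $\|\Gamma_-\|_{\rm F}\leqslant2\kappa S_2$. The rows of $X$ are independent and normal. On the eigenvectors with $\lambda_j\leqslant\kappa$, their second-moment matrices are at most $3\kappa I$. Treating diagonal and off-diagonal entries separately gives
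$$E\|X\Gamma_-X^{\rm T}\|_{\rm F}^2\leqslant C\kappa^4(nS^2+n^2S_2^2),\qquad E\|\zeta\|^2\leqslant CE\|X\theta_-\|^2/(n\kappa^2)\leqslant CS.$$

*Comparing $\hat z$ with $z$.* Put $\Xi=E(\xi\xi^{\rm T}\mid X)$. Since $\Sigma^{-1/2}M^{1/2}$ is a contraction,
$$\|\Xi\|_{\rm F}\leqslant4S_2+C\|X\Gamma_-X^{\rm T}\|_{\rm F}/(n\kappa^2),$$
and hence $E\|\Xi\|_{\rm F}\leqslant C\rho'$. Given $X$, the normal vector $w+\xi$ has divergence at most $\|\Xi\|_{\rm F}/2+\|\Xi\|_{\rm F}^2/4$ from $w$. By Pinsker's inequality and the trivial bound of one, their total variation distance is at most $\|\Xi\|_{\rm F}^{1/2}$. So $(X,\hat z)$ and $(X,z)$ are within $C\rho'^{1/2}$ of each other.

*Removing $v$.* We have $X(z+\theta)=X\hat z$ and $\|z+\theta\|^2=\|\hat z\|^2+\Delta$, where
$$\Delta=2v^{\rm T}z-2u^{\rm T}\theta_++\|\theta_-\|^2-\|u\|^2.$$
The bounds $\|u\|^2\leqslant\kappa\|\zeta\|^2$, $\|\Sigma^{1/2}u\|\leqslant\kappa\|\zeta\|$ and $E\|\Sigma^{-1/2}\theta_+\|^2\leqslant2S$ give $E|\Delta|\leqslant C\kappa(S+S^{1/2})$.

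Condition on $X$, on $\theta$, and on the projection of $w$ onto the span of $\Sigma^{1/2}v$ and the columns of $\Sigma^{1/2}X^{\rm T}$. This span has dimension at most $n$, and the conditioning fixes both $X\hat z$ and $\Delta$. The variable $\|\hat z\|^2$ is a quadratic polynomial in the remaining normal coordinates. By eigenvalue interlacing and (3), its conditional variance is at least $2\sum_{j>n}\lambda_j^2\geqslant4n\kappa^2$. By (A3), removing $\Delta$ changes the joint law by at most
$$C\{E|\Delta|/(\kappa n^{1/2})\}^{1/2}\leqslant C\rho'^{1/4}.$$
Changing the status of one observation therefore moves the law of the Gram matrix by at most $\delta=C\rho'^{1/4}+Ce^{-n}$.

*The risk.* Let $O$ be uniform among sets of size $m$. Its conditional laws given $i\in O$ and given $i\notin O$ can be coupled to differ in two positions. Let $a$ and $b$ be the probabilities of flagging $i$ in these two cases, averaged over $i$. Then $a-b\leqslant2\delta$, and
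$$E|\hat O\triangle O|=m(1-a)+(n-m)b\geqslant m(1-2\delta).\qquad\square$$
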